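# Worst Case Limits of Explanation-based Learning from Separately Learned Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The EBL-FIRST-TM and IOSC-TM algorithms of Sarrett and Pazzani learn one rule for each of $L$ foundational concepts and then conjoin the rules. We ask how much can be gained by replacing their rule learner, Wholist, with a better one. We measure worst case expected error on noise-free examples drawn from one instance distribution, whose features may be dependent.

For $L$ a power of two, we construct a family of domain theories with $O(L\log^2L)$ features, of which only $O(\log^2L)$ are relevant. Suppose that learning is from foundational examples alone, with an average of $n\ge L^{2+\log_2L}$ per concept. Then every replacement for Wholist has error $\Omega(L/n)$ on some theory in the family. This is within a factor $O(\log^3L)$ of the error obtained with Wholist itself. In contrast, a polynomial time algorithm that pools its weights across the concepts has error $O(\log^3L/n)$. We also give a version of the lower bound for polynomial sample sizes, and we extend it to mixtures of performance and foundational examples.

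KEYWORDS: Explanation-based Learning, Domain Theories, Lower Bounds, Irrelevant Features, Modular Learning

## 1 Introduction

In this paper, we prove a lower bound for a class of learning algorithms that includes those analyzed by Sarrett and Pazzani [1]. In their setting, the domain theory used to explain a concept is itself being learned. Each rule is acquired by Wholist, and the hypothesis for the performance concept is the conjunction of the rules.

Wholist is slow when most features are irrelevant. For a single conjunction of $r$ out of $d$ features, its worst case error is proportional to $d$, whereas that of Winnow [2] is proportional to $r\log d$. It is therefore natural to try to improve explanation-based learning by giving it a better rule learner. We call an algorithm of this kind *modular*.

We address three questions, all for noise-free examples drawn from a single but arbitrary instance distribution:

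1. *How accurate are the algorithms of [1] when the features are dependent?* With an average of $n$ examples of each of $L$ foundational concepts, their expected error is at most $d\ln(eL)/n$.
2. *How much can a better rule learner help?* Let $\Lambda=\min(L,d/r)$, where $r$ bounds the number of relevant features in the entire theory. Suppose that $\Lambda\ge4$, $r\ge6\log_2^2\Lambda$ and $n\ge r\Lambda^{1+\log_2\Lambda}$. From foundational examples alone, the best worst case error of a modular algorithm is then $\min(rL,d)/n$, up to factors polylogarithmic in $dL$.
3. *Is this limit imposed by the examples or by modularity?* It is imposed by modularity. A simple algorithm that does not learn the rules separately has error $O(r\log(2d)/n)$ for every $L$.

The lower bound in the second answer is our main result. It is familiar that the errors of $L$ rules may add up. Here, however, the rules share a few relevant features, and one might expect that they could be trained to make the same errors. We show that this cannot be arranged, even if the rule learners know the distribution, share their random bits, and output arbitrary classifiers.

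Section 2 defines the model. Section 3 proves the bounds, and Section 4 compares them. Earlier work is discussed in Section 5.

## 2 An Overview of the Approach

We first describe the concepts and the examples. We then define modular algorithms and list our assumptions.

### 2.1 The Learning Task

An instance is a Boolean vector of $d$ features. A *domain theory* consists of $L$ *foundational concepts* $X_1,\dots,X_L$, each a possibly empty conjunction of features. The *performance concept* is

$$X_0=X_1\wedge\dots\wedge X_L.$$

A feature is *relevant* if it occurs in some $X_m$. There are at most $r$ relevant features, where $1\le r\le d$.

The learner receives $N$ independent training examples. Each consists of an instance $x$ drawn from a distribution $D$, an independently drawn tag $m$, and the label $X_m(x)$. The tag is $0$ with probability $a$, which gives a *performance example*. It takes each of the values $1,\dots,L$ with probability $b$, which gives a *foundational example*. If $a+Lb<1$, the remaining examples are blank. We write $n=bN$.

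The *error* of a hypothesis is the probability under $D$ that it disagrees with $X_0$. Both kinds of misclassification are counted, since we allow algorithms that are not one-sided.

### 2.2 Modular Algorithms

An algorithm is *modular* if its hypothesis is $h_1\wedge\dots\wedge h_L$, where the rule $h_m$ is computed from:

- the labels of the examples of $X_m$;
- the labels of the performance examples;
- the instances and tags of all $N$ examples;
- a random seed shared by all the rules.

Thus the only data withheld from $h_m$ are the labels of the other foundational concepts. A rule may be any Boolean function, and it need not agree with its training examples. Different rules may be computed by different procedures, in unlimited time.

Let $\mathcal E_{\rm mod}$ be the infimum, over modular algorithms, of the worst expected error over all distributions and all theories with at most $r$ relevant features. Let $\mathcal E_{\rm all}$ be the same quantity for unrestricted algorithms. In both cases the algorithm may depend on $d,r,L,a,b$ and $N$.

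### 2.3 Assumptions

- Labels are free of noise.
- All training and test instances are drawn from the same distribution $D$.
- The features may be dependent under $D$.

The last two items differ from [1], where each concept has its own feature probabilities and the features of a positive example are independent. Our upper bounds do not require $D$ to be known. Our lower bounds hold even when it is known.

## 3 The Algorithms

We consider in turn the algorithms of [1], arbitrary modular algorithms, and an algorithm that is not modular.

### 3.1 EBL-FIRST-TM and IOSC-TM

Wholist returns the conjunction of the features present in all its positive examples. In EBL-FIRST-TM, the rule $h_m$ is the result of Wholist on the examples of $X_m$. IOSC-TM also drops every feature absent from a positive performance example. Both algorithms are modular.

**Lemma 1** *For every $D$, EBL-FIRST-TM and IOSC-TM have expected error at most $d\ln(eL)/(bN)$.*

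**Proof:** Neither algorithm drops a relevant feature, so both err only on positive instances. For a feature $j$, let $q_j$ be the probability that an instance satisfies $X_0$ and lacks $j$. Such an instance is positive for every $X_m$. Hence $j$ remains in a given rule with probability at most $(1-bq_j)^N$. The expected error is therefore at most

$$\sum_j q_j\min\left(1,Le^{-bq_jN}\right).$$

It remains to check that $z\min(1,Le^{-z})\le\ln(eL)$ for $z\ge0$. This is immediate for $z\le\ln(eL)$. Beyond that point $zLe^{-z}$ decreases from the value $\ln(eL)/e$. □

The next lemma is the usual Occam bound [3].

**Lemma 2** *Suppose each example is labeled by a conjunction $X$ of at most $r$ features with probability $\beta$, independently of its instance. A learner that returns a consistent conjunction of at most $r$ features has expected error at most $(1+r\ln(ed/r))/(\beta N)$ with respect to $X$.*

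**Proof:** There are at most $(ed/r)^r$ candidates. The probability that one with error greater than $\epsilon$ is consistent is at most $\min(1,(ed/r)^re^{-\beta\epsilon N})$. Integrate over $\epsilon\ge0$. □

**Theorem 1** *With $\Lambda=\min(L,d/r)$,*

$$\mathcal E_{\rm mod}\le\frac{4r\ln(edL)}{N(a+b/\Lambda)}.$$

**Proof:** Consider three modular algorithms. The first applies Lemma 2 to the performance examples and uses the result for every rule. The second applies Lemma 2 to each foundational concept, so its error is at most the sum of $L$ errors. The third is EBL-FIRST-TM.

Each has expected error at most $2r\ln(edL)/(\beta N)$, with $\beta=a$, $\beta=b/L$ and $\beta=br/d$ respectively. The largest of these values is at least $(a+b/\Lambda)/2$. □

### 3.2 Arbitrary Modular Algorithms

#### 3.2.1 A Family of Domain Theories

Our theories are indexed by a hidden vector $u$. Unless one special instance is drawn, the examples of $X_m$ locate $u$ only up to a coset of a subspace $V_m$. In the simplest case, $u$ is a point of a finite plane, and each concept reveals a different line through it.

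The learner of $X_m$ is then left with many instances that it cannot tell apart, exactly one of which is positive. Accepting them all makes its rule inaccurate. Rejecting them all loses only one instance. However, that instance satisfies the performance concept, and it is a different instance for each rule. The difficulty is to produce this situation with few relevant features and few features in total.

We use the following notation:

- Let $p$ be a prime, let $k\ge1$, and let $K=p^k$.
- Let $\rho=\lceil8(k+2)\ln K\rceil$.
- Let $\ell_1,\dots,\ell_K$ be distinct one-dimensional subspaces of $\mathbb F_p^{k+1}$. The spans of the vectors with first coordinate $1$ will do.
- Let $U$ be the space of $(k+1)\times k$ matrices over $\mathbb F_p$. Thus $|U|=K^{k+1}$.
- Let $V_m\subseteq U$ be the subspace of matrices whose columns all lie in $\ell_m$. Thus $|V_m|=K$.

**Lemma 3** *There are vectors $\gamma_1,\dots,\gamma_\rho\in\mathbb F_p^k$ and sets $A_1,\dots,A_K\subseteq\{1,\dots,\rho\}$ such that, for every $m$ and every nonzero $y\in U$:*

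1. *If $y\notin V_m$, there is an $i\in A_m$ such that $y\gamma_i$ lies on none of the lines $\ell_l$ with $i\in A_l$.*
2. *If $y\in V_m$, there is an $i\in A_m$ such that $y\gamma_i\ne0$.*

**Proof:** Choose the $\gamma_i$ uniformly, and put each $i$ into each $A_m$ with probability $1/2$, making all choices independently. Fix $m$, $y$ and $i$.

Case 1: $y\notin V_m$. The vectors $\gamma$ with $y\gamma\in\ell_m$ form a proper subspace. Thus $y\gamma_i\notin\ell_m$ with probability at least $1/2$. In that event $y\gamma_i$ is nonzero and lies on at most one line $\ell_l$, with $l\ne m$. With conditional probability at least $1/4$, we have $i\in A_m$ and, if this $l$ exists, $i\notin A_l$. Hence $i$ has the required property with probability at least $1/8$.

Case 2: $y\in V_m$. The kernel of $y$ is a proper subspace. Hence $y\gamma_i\ne0$ and $i\in A_m$ with probability at least $1/4$.

In either case, the probability that no $i$ works is at most $(7/8)^\rho\le K^{-(k+2)}$. There are fewer than $K^{k+2}$ pairs $(m,y)$, so some choice works for all of them. □

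Fix such vectors and sets. We now define a *block* of features, instances and conjunctions.

- There is a feature $f_{i,z}$ for each $i\le\rho$ and each $z\in\mathbb F_p^{k+1}$. There are also marker features $e_1,\dots,e_K$. This makes $K(\rho p+1)$ features.
- There is an instance $x_{v,m}$ for each $v\in U$ and each $m\le K$. Its only marker is $e_m$. It has the feature $f_{i,z}$ exactly when
$$z-v\gamma_i\in\{0\}\cup\bigcup_{l\ne m,\ i\in A_l}\ell_l .$$
- There is a conjunction $c_{u,m}$ for each $u\in U$ and each $m\le K$, namely
$$c_{u,m}=\bigwedge_{i\in A_m}f_{i,\,u\gamma_i}.$$

For a fixed $u$, the $K$ conjunctions $c_{u,m}$ together use at most $\rho$ features.

**Lemma 4** *The instances of the block accepted by $c_{u,m}$ are exactly*

$$\{x_{u,m}\}\ \cup\ \{x_{v,l}:v\in u+V_m,\ l\ne m\}.$$

**Proof:** Consider $x_{v,l}$ and put $y=u-v$. This instance is accepted exactly when, for every $i\in A_m$, the vector $y\gamma_i$ is zero or lies on a line $\ell_{l'}$ with $l'\ne l$ and $i\in A_{l'}$.

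Case 1: $y=0$. The instance is accepted.

Case 2: $y\notin V_m$. Part 1 of Lemma 3 gives an $i\in A_m$ for which $y\gamma_i$ lies on none of the lines $\ell_{l'}$ with $i\in A_{l'}$. In particular, it is not on $\ell_m$ and so is not zero. The instance is rejected.

Case 3: $y\in V_m\setminus\{0\}$ and $l\ne m$. Every $y\gamma_i$ lies on $\ell_m$, so we may take $l'=m$. The instance is accepted.

Case 4: $y\in V_m\setminus\{0\}$ and $l=m$. Part 2 of Lemma 3 gives an $i\in A_m$ for which $y\gamma_i$ is a nonzero vector of $\ell_m$. This vector lies on no other line, so the instance is rejected. □

In particular, the $K^{k+2}$ instances are distinct. The marker determines $m$, and $c_{v,m}$ singles out $x_{v,m}$ among the instances with that marker.

#### 3.2.2 Results for Modular Algorithms

We can now prove the lower bound.

**Theorem 2** *Let $p,k,K,\rho$ be as above, and let $t$ be a positive integer. Suppose that*

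$$L\ge K,\qquad r\ge t(\rho+1),\qquad d\ge tK(\rho p+1),\qquad 6N(aK+b)\ge tK^{k+2}.$$

*Then there is a distribution $D$ under which every modular algorithm has, on some theory with at most $r$ relevant features, expected error at least*

$$\frac{t}{72\,N(a+b/K)}.$$

**Proof:**

*The distribution.* Take $t$ blocks on disjoint sets of features. In the instances of a block, let every feature outside that block be present. Give each of these $tK^{k+2}$ instances probability

$$\mu=\frac1{6N(aK+b)}.$$

Put any remaining probability on the instance that has every feature.

*The theories.* Each foundational concept will be a conjunction of one part from each block. The label of an instance of a block then depends only on the parts from that block. Concepts $X_l$ with $l>K$ are empty.

For each $m\le K$, fix an index $m^+\le K$ different from $m$. Independently for each block, choose $u\in U$, an index $m\le K$, and one of the following three types, all uniformly and independently. The last column follows from Lemma 4.

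| Type | Part of $X_m$ | Part of $X_l$, for $l\le K$, $l\ne m$ | Instances of the block satisfying $X_0$ |
|---|---|---|---|
| I | $c_{u,m}$ | $c_{u,l}$ | $x_{u,1},\dots,x_{u,K}$ |
| II | $c_{u,m}$ | $e_m$ | $x_{u,m}$ |
| III | $c_{u,m^+}$ | $e_m$ | $x_{v,m}$ for $v\in u+V_{m^+}$ |

Each block contributes at most $\rho+1$ relevant features. We will show that the expected number of misclassified instances in each block is at least $K/12$.

*Two auxiliary classifiers.* Fix a block. Let $\omega$ consist of all training instances and tags, the random seed, and the choices made for the other blocks. Then $\omega$ is independent of the choices for this block. It determines the labels of all examples whose instances lie outside this block.

For a coset $C$ of $V_m$, let $\hat h_{m,C}$ be the rule $h_m$ that the algorithm would compute if the examples from this block were labeled as follows:

- Every performance example is negative.
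- An example $x_{v,l}$ with tag $m$ is positive exactly when $v\in C$ and $l\ne m$.

Let $\bar h_m$ be the conjunction of all the rules $h_l$ with $l\ne m$ that the algorithm would compute if the examples from this block were labeled as follows:

- Every performance example is negative.
- Examples with a tag $l\notin\{0,m\}$ are labeled as in types II and III, which agree on those tags.

If the algorithm is undefined on some of these labelings, define its rules there arbitrarily. By modularity, $\hat h_{m,C}$ depends only on $(m,C,\omega)$, and $\bar h_m$ depends only on $(m,\omega)$. For $v$ and $m$ uniform, independent, and independent of $\omega$, put

$$\sigma=\Pr\left[\hat h_{m,\,v+V_m}\text{ accepts }x_{v,m}\right],\qquad \tau=\Pr\left[\bar h_m\text{ accepts }x_{v,m}\right].$$

Let $G$ be the event that no performance example from this block is positive and that $x_{u,m}$ is never drawn with tag $m$. In every type, at most $K$ instances of the block satisfy $X_0$. Thus, conditional on any type,

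$$\Pr[G\text{ fails}]\le N\mu(aK+b)=\tfrac16.$$

When $G$ holds, Lemma 4 gives $h_m=\hat h_{m,\,u+V_m}$ in types I and II. Also, when $G$ holds, $\bigwedge_{l\ne m}h_l=\bar h_m$ in types II and III.

*One test instance for each type.* In each case, probabilities are conditional on the type.

Type I. The theory does not depend on $m$. Thus $x_{u,m}$ is a uniform choice among the $K$ positive instances of the block. It is misclassified whenever $h_m$ rejects it. This has probability at least

$$1-\sigma-\tfrac16.$$

Type II. Choose $y$ uniformly from $V_m\setminus\{0\}$ and put $v=u+y$. Then $x_{v,m}$ is a uniform choice among $K-1$ negative instances. The vector $v$ is uniform and independent of $(m,\omega)$, and $v+V_m=u+V_m$. Hence $\hat h_{m,\,u+V_m}$ accepts $x_{v,m}$ with probability $\sigma$, and $\bar h_m$ accepts it with probability $\tau$. If both accept it and $G$ holds, it is misclassified. This has probability at least

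$$\sigma+\tau-1-\tfrac16.$$

Type III. Choose $y$ uniformly from $V_{m^+}$ and put $v=u+y$. Then $x_{v,m}$ is a uniform choice among $K$ positive instances. Again $v$ is uniform and independent of $(m,\omega)$. The instance is misclassified if $G$ holds and $\bar h_m$ rejects it. This has probability at least

$$1-\tau-\tfrac16.$$

*Adding the three bounds.* The bounds sum to $1/2$, whatever the values of $\sigma$ and $\tau$. Given the theory and the training data, each test instance is uniform on a set of at least $K-1\ge K/2$ instances. The expected number of misclassified instances in the block is therefore at least

$$\frac13\cdot\frac K2\cdot\frac12=\frac K{12}.$$

Summing over the blocks, the expected error is at least $t\mu K/12$, which is the stated bound. Some fixed theory has expected error at least this average. □

The bound survives a limited exchange of data, such as allowing each rule to see the examples of its neighbors in the inference chain.

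**Corollary 1** *Suppose that each of the $L$ rules may read the labels of a fixed set of at most $g\ge1$ foundational concepts, together with the other data listed in Section 2.2. Then Theorem 2 holds with the condition $L\ge K$ replaced by $L\ge g^2K$.*

**Proof:** Join two concepts by an edge if some rule reads both. This graph has average degree at most $g(g-1)$. By Turán's theorem, it has an independent set of size at least $L/(1+g(g-1))\ge K$. Number $K$ of its members $1,\dots,K$.

In the theories used for Theorem 2, all other concepts are empty, so their labels are known in advance. Each rule reads at most one of $X_1,\dots,X_K$. Assign it to that concept, or to $X_1$ if it reads none, and conjoin the rules assigned to each concept. This gives a modular algorithm that has the same hypothesis on all those theories. □

### 3.3 SHARED-WINNOW

#### 3.3.1 SHARED-WINNOW Algorithm

A negative example of any foundational concept is also a negative example of $X_0$. A positive example of $X_m$, however, does not show that its absent features are irrelevant to $X_0$. We adapt Winnow [2] to this asymmetry by recording which concept supplied each part of a feature's weight. Only that concept can withdraw it.

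The algorithm keeps weights $w_{jm}$, initially zero, for each feature $j$ and foundational concept $m$. Let $W_j=\sum_m w_{jm}$, and let $Z(x)$ be the set of features absent from $x$. The procedure *Classify* returns positive exactly when $\sum_{j\in Z(x)}W_j<1$.

```
Input:  w -- The current weights.
        x -- The instance of a foundational example.
        m -- Its tag.
        Member? -- Its label.
Output: w -- The updated weights.

SHARED-WINNOW(w, x, m, Member?)
  begin
    If Member? = True
       Then For each j in Z(x)
               Let w[j,m] = 0;
       Else If Classify(w,x) = positive
               Then For each j in Z(x)
                       Let w[j,m] = w[j,m] + W[j] + 1/d;
            endif;
    endif;
  end
```

Here `W[j]` is the total before the update. We call the second kind of update a *promotion*. The output is the classifier that was in use just before example $s$, where $s$ is uniform on $\{1,\dots,N\}$.

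If $b\ge a$, the algorithm ignores performance examples. If $a>b$, it uses only performance examples and treats $X_0$ as the sole foundational concept.

#### 3.3.2 SHARED-WINNOW Results

**Lemma 5** *There are at most $P=r\log_2(2d)$ promotions, and the total weight removed is at most $2P$.*

**Proof:** For a relevant feature $j$, let $T_j$ be the sum of $w_{jm}$ over the concepts $X_m$ that contain $j$. No positive example of such a concept lacks $j$, so $T_j$ never decreases.

At a promotion with tag $m$, the instance lacks some feature $j$ of $X_m$. Charge the promotion to one such feature. Before the promotion, $T_j\le W_j<1$. The promotion at least doubles $T_j+1/d$.

After $i$ charges to $j$, we thus have $T_j\ge(2^i-1)/d$. A further charge is possible only if $2^i\le d$. Each relevant feature is therefore charged at most $\log_2(2d)$ times.

A promotion adds weight $\sum_{j\in Z(x)}(W_j+1/d)<2$. The weight removed cannot exceed the weight added. □

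**Theorem 3** *For every $D$ and every theory with at most $r$ relevant features, SHARED-WINNOW has expected error at most*

$$\frac{3r\log_2(2d)}{N\max(a,b)}.$$

*It uses $O(d)$ arithmetic operations per example.*

**Proof:** It suffices to treat $b\ge a$, since the other case is the same algorithm with one concept. Condition on the examples before example $s$. Let $\epsilon_s^+$ be the probability of the negative instances that are currently accepted. Let $\epsilon_s^-$ be the probability of the positive instances that are currently rejected.

An instance that violates $X_0$ violates at least one foundational concept. Example $s$ therefore causes a promotion with probability at least $b\epsilon_s^+$.

An instance that satisfies $X_0$ is positive under every tag. The expected weight removed by example $s$ is therefore at least

$$\sum_{m=1}^L b\;\mathbb E_x\Big[X_0(x)\sum_{j\in Z(x)}w_{jm}\Big]=b\;\mathbb E_x\Big[X_0(x)\sum_{j\in Z(x)}W_j\Big]\ge b\epsilon_s^-.$$

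Taking expectations and applying Lemma 5 gives

$$b\sum_{s=1}^N\mathbb E\left[\epsilon_s^++\epsilon_s^-\right]\le3P.$$

Dividing by $bN$ proves the error bound. For the time bound, maintain the totals $W_j$ along with the weights. □

The standard shattering argument [2],[4] shows that little further improvement is possible.

**Lemma 6** *Let $V=r\lfloor\log_2(d/r)\rfloor$. If $2N(a+b)\ge V$, then $\mathcal E_{\rm all}\ge V/(8N(a+b))$.*

**Proof:** Put $h=\lfloor\log_2(d/r)\rfloor$. Form $r$ groups of features, each indexed by $\{0,1\}^h$. For each group and each $s\le h$, form an instance that lacks exactly those features of the group whose $s$th bit is zero.

Let $X_1$ contain one uniformly chosen feature from each group, and let the other concepts be empty. The labels of the $V$ instances under $X_0=X_1$ are independent fair bits.

Give each instance probability $1/(2N(a+b))$, and put the remainder on the instance that has every feature. With probability at least $1/2$, a given instance is never drawn with tag $0$ or $1$. In that event it is misclassified with probability $1/2$. Summing over the $V$ instances gives the bound. □

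## 4 Using the Bounds to Compare Algorithms

We first choose the parameters of Theorem 2 so that it meets Theorem 1.

**Theorem 4** *Let $\Lambda=\min(L,d/r)$. Suppose that*

$$\Lambda\ge4,\qquad r\ge6\log_2^2\Lambda,\qquad N(a+b/\Lambda)\ge r\Lambda^{\log_2\Lambda}.$$

*Then*

$$\frac{r}{3456\,(\log_2\Lambda)^2\,N(a+b/\Lambda)}\ \le\ \mathcal E_{\rm mod}\ \le\ \frac{4r\ln(edL)}{N(a+b/\Lambda)},$$

$$\frac{r\lfloor\log_2(d/r)\rfloor}{8N(a+b)}\ \le\ \mathcal E_{\rm all}\ \le\ \frac{6r\log_2(2d)}{N(a+b)},$$

*where the lower bound on $\mathcal E_{\rm all}$ also requires $2N(a+b)\ge r\log_2(d/r)$.*

**Proof:** The last three inequalities follow from Theorem 1, Lemma 6 and Theorem 3.

For the first, take $p=2$, and let $K=2^k$ be the largest power of two not exceeding $\Lambda/2$. Then $k\ge1$, $K>\Lambda/4$ and $k+1\le\log_2\Lambda$. Thus

$$\rho+1\le8k(k+2)\ln2+2\le6(k+1)^2\le6\log_2^2\Lambda\le r.$$

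Put $t=\lfloor r/(\rho+1)\rfloor$, so that $t\ge r/(12\log_2^2\Lambda)$. The conditions of Theorem 2 on $L$ and $r$ hold by construction. The other two hold because

$$tK(2\rho+1)\le2Kr\le d$$

and

$$N(aK+b)\ge KN(a+b/\Lambda)\ge Kr\Lambda^{\log_2\Lambda}\ge tK^{k+2}.$$

Finally, $a+b/K\le4(a+b/\Lambda)$ and $72\cdot12\cdot4=3456$. □

The size of the gap is easiest to see with one block and no performance examples. Take $t=1$, $a=0$, $L=p^k$ and $n\ge L^{k+2}$. Lemma 1, Theorem 2 and Theorem 3 then give the following bounds, with errors taken in the worst case.

| | $k$ fixed | $p=2$ |
|---|---|---|
| Features | $O(L^{1+1/k}\log L)$ | $O(L\log^2L)$ |
| Relevant features | $O(\log L)$ | $O(\log^2L)$ |
| Error of EBL-FIRST-TM | $O(L^{1+1/k}\log^2L/n)$ | $O(L\log^3L/n)$ |
| Error of any modular algorithm | at least $L/(72n)$ | at least $L/(72n)$ |
| Error of SHARED-WINNOW | $O(\log^2L/n)$ | $O(\log^3L/n)$ |

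When $p=2$, every modular algorithm has error $\Omega(d/(n\log^2d))$, although only $O(\log^2d)$ features are relevant. By Lemma 2, any one of the rules could be learned to error $O(\log^3d/n)$. Hence the ability to ignore irrelevant features is lost, up to logarithmic factors, when separately learned rules are conjoined. When $k$ is fixed, the lower bound is $d^{k/(k+1)}/n$ up to a logarithmic factor, and it already holds for a polynomial number of examples.

Theorem 4 also gives a worst case counterpart to the break-even proportion discussed in [1]. Consider a round consisting of one example of each foundational concept. Under the conditions of the theorem, and up to logarithmic factors, a round is worth one performance example to an unrestricted learner. To the best modular learner it is worth $1/\Lambda$ of a performance example.

## 5 Previous Work

The closest earlier work is that of Sarrett and Pazzani [1],[5]. They compute the expected accuracy of particular algorithms when the features are independent and have known probabilities. This approach was extended to $k$-CNF and $k$-DNF by Hirschberg, Pazzani and Ali [6], and Wholist was analyzed further by Reischuk and Zeugmann [7]. Hanneke [8] gives distribution-free bounds for the closure algorithm, of which Wholist is a special case. Our results differ from these in two respects:

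- The lower bound applies to every way of learning the rules separately.
- It is not explained by the difficulty of any one rule or of the performance concept. All of these are short conjunctions.

Learning a concept through lessons on its parts was studied by Rivest and Sloan [9], who divide the permitted error among the lessons. The second algorithm in the proof of Theorem 1 does the same. The only earlier lower bound that we know to apply to all modular algorithms is the general one [4], which yields Lemma 6 and does not grow with $L$. In the examples tabulated above, Theorem 2 exceeds that bound by a factor $L/\mathrm{polylog}\,L$.

Dependence on the length of a chain is also studied in imitation learning and in learning from chains of thought. Ross and Bagnell [10] show that errors made at individual steps can compound. Foster, Block and Misra [11] and Joshi et al. [12] obtain bounds with little or no dependence on the length when the steps share a model. In [11] and [12], every step of a training trajectory is observed. Here only one step is labeled on each instance.

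Several of our ideas have earlier sources. A concept with many indistinguishable one-point extensions is the configuration behind the star number of Hanneke and Yang [13]. Arranging that each of many constraints can be violated on its own is the notion of non-redundancy in constraint satisfaction [14]. Lemmas 3 and 4 produce $K$ such configurations simultaneously from a few relevant features. The promotion and elimination argument in Lemma 5 is Littlestone's [2]. Our modification is to divide each weight among the concepts that supplied it. Learning from labels of one class together with unlabeled data is also an established idea [15].

## 6 Conclusions

We have bounded the improvement available from replacing Wholist in explanation-based learning. Under the conditions of Theorem 4, the best worst case error of a modular algorithm is $r/(N(a+b/\Lambda))$, up to logarithmic factors. This rate is attained by one of three simple methods: ignoring the domain theory, fitting a short rule to each concept, or running EBL-FIRST-TM. Pooling the weights across concepts removes the factor $\Lambda$ and takes polynomial time.

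The lower bound has three restrictions. Its distribution has dependent features, it concerns small error rates, and it requires the rules to be combined by conjunction. We do not know whether a gap polynomial in $L$ persists at constant error, or when the votes of the rules may be combined by an arbitrary function.
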